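# Covariate Selection without Harm for the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that any rule for selecting covariates in the synthetic control method (SCM) can be modified so that it never does worse than ignoring the covariates. We use the regression model of Park and Yoon (2026), with Gaussian outcome errors that have known variance $\sigma^2$ and are independent of the covariates. Risk is the pre-treatment prediction error or a comparable quadratic loss. The donor outcomes and the covariates are arbitrary. Given any rule, run on a slightly perturbed outcome, a two-stage procedure returns simplex weights whose finite-sample risk is at most that of outcome-only SCM at every true weight vector, with no remainder term. Their risk is also at most $1+\epsilon$ times the risk of the rule, plus a term of order $\sigma^2\log J\log L/T_0$. Here $J$ is the number of units, $T_0$ is the number of pre-treatment periods, and $L$ bounds $T_0$ and the signal-to-noise ratio. Neither logarithm can be dropped. For every procedure with the first property, the factor $\log J\log L$ must be at least a fixed power of $\log J$ in some designs, and at least of order $\log L$ in others.

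**Keywords:** synthetic control method, covariate selection, Stein's phenomenon, constrained least squares, oracle inequality.

**JEL Codes:** C13, C21, C23

## 1 Introduction

The synthetic control method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates the untreated path of a treated unit by a weighted average of donors. The weights are nonnegative, sum to one, and are fitted on a pre-treatment period that is often short. Covariates supply further data, but results can depend heavily on which ones are used (Ferman et al., 2020). Botosaru and Ferman (2019) study their role, and Vives-i-Bastida (2022) proposes a penalized method for selecting predictors.

We start from the framework of Park and Yoon (2026). Let $\mathcal Y_1$ hold the $T_0$ pre-treatment outcomes of the treated unit, and let the columns of $\mathcal Y_0$ hold those of the $J-1$ donors. Suppose that

$$\mathcal Y_1=\mathcal Y_0w^*+\sigma Z, \tag{1}$$

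where $w^*$ lies in the simplex $\mathcal W$. Each of $q$ time-varying covariates satisfies a similar equation with its own weights, and is *valid* if those weights equal $w^*$. Valid covariates reduce variance, while invalid ones add bias. In the baseline simulation of Park and Yoon, SCM with all covariates has a larger error than SCM with none (0.364 against 0.328). They therefore select covariates by group square-root LASSO and refit. Their selection guarantee requires irrepresentability and a minimum separation between valid and invalid weights. Without separation, selection estimators can have large worst-case risk (Leeb and Pötscher, 2008).

A researcher who cannot check these conditions needs to know whether covariates can be used at all without the possibility of harm. We ask for an estimator that is never worse than outcome-only SCM, and that keeps the gain of a given selection rule whenever the rule works.

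Without constraints on the weights, Stein's phenomenon gives results of this kind. Least squares can be shrunk toward a possibly biased estimate, or toward several, without increasing risk anywhere (James and Stein, 1961; George, 1986; Green and Strawderman, 1991). Cheng et al. (2019) give an asymptotic version for doubtful moment conditions. These arguments do not extend directly to the simplex, where least squares is nonlinear and biased.

Under constraints, the known improvements have a restricted form. They shrink toward the apex of a cone (Sengupta and Sen, 1991), move boundary estimates inward (Charras and van Eeden, 1991), or use the symmetry of a ball (Marchand and Perron, 2001). Chatterjee (2014) shows that no estimator improves on convex-constrained least squares by more than a constant factor everywhere. Oracle inequalities allow richer sets of competitors, but they leave a positive remainder (Leung and Barron, 2006; Bellec and Zhang, 2021). Recent work on auxiliary data likewise compares rates (Chakraborty and Maity, 2026) or proves safety up to a validation cost (Zhou, 2026).

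Our main result answers the question for every donor matrix. Let $\widehat w^{\rm SC}$ be outcome-only SCM. Let the *challenger* $\widehat w^{\rm Ch}$ be any estimator, run after a small amount of noise is added to the outcome. For Gaussian errors of known variance that are independent of the covariates, we construct weights $\widehat w\in\mathcal W$ whose prediction risk satisfies, at every $w^*$,

$$R(\widehat w)\le\min\Big\{R(\widehat w^{\rm SC}),\ (1+\epsilon)R(\widehat w^{\rm Ch})+\frac{C}{\epsilon^2}\,\frac{\sigma^2\log J\,\log L}{T_0}\Big\}. \tag{2}$$

Here $L$ bounds $T_0$ and the signal-to-noise ratio. The construction uses one call to the challenger and five quadratic programs over the simplex. Since every polytope is the image of a simplex, (2) is a form of Stein's phenomenon for least squares over any polytope, with shrinkage toward any estimator. To our knowledge, no such result was available.

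We also show that the additive term must grow with both $J$ and $L$. In particular, the analogue of (2) for general convex sets is false. There the price of doing no harm can be a power of the dimension.

Section 2.1 states the assumptions. Sections 2.2 and 2.3 present the two stages, and Section 2.4 covers tuning and unknown variance. Section 3 gives the lower bounds and Section 4 concludes. Proofs are in the Appendix.

## 2 Models

### 2.1 The settings

Write $\mathcal X$ for all covariate data and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Outcome equation).** *Equation (1) holds with $w^*\in\mathcal W$. Conditionally on $\mathcal Y_0$, $\mathcal X$ and the matrix $B$ below, $Z\sim N(0,I_{T_0})$.*

Unless stated otherwise, expectations are conditional on these variables. No model for the covariates is needed. They may all be invalid, and $q$ may exceed $T_0$. We take $\sigma$ as known until Section 2.4.

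**Assumption 2 (Loss).** *The risk is $R(\widehat w)=E\|B(\widehat w-w^*)\|^2/T_0$, where $B$ is known and, for some $\kappa\ge1$,*

$$\|\mathcal Y_0u\|^2\le\|Bu\|^2\le\kappa\|\mathcal Y_0u\|^2\qquad\text{whenever }\mathbf 1^\top u=0 .$$

The choice $B=\mathcal Y_0$ gives the pre-treatment prediction error. It has $\kappa=1$ for every design, including $J>T_0$. A multiple of the identity gives the mean squared error of the weights. A multiple of the post-treatment donor matrix gives the error of the estimated counterfactual mean path. These last two choices are covered when the displayed inequalities hold.

**Assumption 3 (Scale).** *Let $d$ be the largest distance between two columns of $\mathcal Y_0$. Then $2\sigma\le d\le L\sigma$, where $L\ge\max\{T_0,\kappa,L_0\}$ and $L_0$ is a sufficiently large absolute constant.*

The upper bound only defines $L$. If $\kappa$ and the donor outcomes divided by $\sigma$ grow at most polynomially in $T_0$, we may take $\log L$ of order $\log T_0$. The lower bound excludes a trivial case. When $d<2\sigma$, every weight vector has risk at most $4\kappa\sigma^2/T_0$, and one can simply keep $\widehat w^{\rm SC}$.

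It is convenient to work with standardized fitted values. Let $\bar w$ be the vector of equal weights, let $n=T_0$, and put

$$y=\frac{\mathcal Y_1-\mathcal Y_0\bar w}{\sigma},\qquad \theta=\frac{\mathcal Y_0(w^*-\bar w)}{\sigma},\qquad K=\Big\{\frac{\mathcal Y_0(w-\bar w)}{\sigma}:w\in\mathcal W\Big\}.$$

Then $y=\theta+Z$, and $K\subset\mathbb R^n$ is a polytope with fewer than $J$ vertices that contains $0$ and $\theta$. By Assumption 2 there is a symmetric matrix $Q$, with $I\preceq Q\preceq\kappa I$, such that weights $\widehat w$ with standardized fit $\widehat\theta$ have

$$R(\widehat w)=\frac{\sigma^2}{T_0}E\|\widehat\theta-\theta\|_Q^2,\qquad \|x\|_Q^2=x^\top Qx .$$

We therefore describe an estimator by its fit in $K$. Any weights that produce this fit may be reported.

Let $\Pi$ be the Euclidean projection onto $K$, and let $e(x)=x-\Pi(x)$ be the residual. The fit of $\widehat w^{\rm SC}$ is $\Pi(y)$. Our procedure also draws three independent $N(0,I_n)$ vectors $W_1,W_2,W_3$.

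### 2.2 First-stage: A Uniform Improvement without Covariates

A test between SCM and the challenger will sometimes choose the worse one. To obtain (2) with no remainder, we first lower the risk of SCM by a known amount at every $w^*$. This reserve will pay for the errors of the test.

Put $\rho=1-L^{-4}$ and define

$$y'=\rho y+\sqrt{1-\rho^2}\,W_1,\qquad H=L^{-12}\,\Pi(y)+2e(y)-e(y').$$

The first-stage estimator is

$$\widehat\theta^{\rm R}=\arg\min_{z\in K}\Big\{\|z-\Pi(y)\|_Q^2+2L^{-15}\langle H,z\rangle\Big\}. \tag{3}$$

**Theorem 1 (Uniform Risk Reserve).** *Let $K\subset\mathbb R^n$ be any compact convex set that contains $0$ and has diameter in $[2,L]$, where $L\ge\max\{n,L_0\}$. Let $Q\succeq I$ and $y\sim N(\theta,I_n)$. Then, for every $\theta\in K$,*

$$E\|\widehat\theta^{\rm R}-\theta\|_Q^2\le E\|\Pi(y)-\theta\|_Q^2-L^{-29}.$$

Appendix A gives the proof. The reserve is numerically negligible. What matters is that it is polynomial in $1/L$, even when $\theta$ is so far from the boundary that the constraint binds with exponentially small probability. A test with a threshold of order $\log L$ can then make its errors cheaper than the reserve.

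**Remark 1 (The three terms of $H$).** The first term shrinks toward $0$, which helps unless least squares is biased. The term $-e(y')$ is a bootstrap correction whose gain grows with the squared bias. That correction also has a cost, which the inward move $2e(y)$ covers. Moving boundary estimates inward is a classical idea (Charras and van Eeden, 1991). ◊

### 2.3 Second-stage: Testing the Challenger

Let $t,\gamma,\tau$ be the tuning parameters of Section 2.4. Split the outcome into

$$y_1=y+\sqrt t\,W_2,\qquad y_2=y-W_2/\sqrt t .$$

These two vectors are independent. This way of splitting Gaussian data is standard (Rasines and Young, 2023), and Oliveira et al. (2024) use it to estimate risk.

The challenger $\widehat w^{\rm Ch}\in\mathcal W$ is any measurable function of $(y_1,\mathcal Y_0,\mathcal X)$. It thus sees the outcome with error variance $(1+t)\sigma^2$. For example, it may be the two-step estimator of Park and Yoon (2026). Let $g\in K$ be its fit, and compute

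$$\tilde\theta=\Pi(y_1),\qquad U=\|y_2-\tilde\theta\|_Q^2-\|y_2-g\|_Q^2,\qquad V=\|\Pi(y+W_3)-\Pi(y)\|.$$

The final weights $\widehat w$ have fit

$$\widehat\theta=\begin{cases}g,&\text{if }U>\Theta:=\gamma\big(\|\tilde\theta-g\|_Q^2+V^2\big)+\tau,\\[2pt] \widehat\theta^{\rm R},&\text{otherwise.}\end{cases} \tag{4}$$

**Theorem 2 (Selection without Harm).** *Suppose that Assumptions 1–3 hold. Fix $\epsilon\in(0,1]$ and choose the tuning parameters as in (5). For every challenger, every value of the covariates and every $w^*\in\mathcal W$:*

1. $R(\widehat w)<R(\widehat w^{\rm SC})$;
2. $\displaystyle R(\widehat w)\le(1+\epsilon)R(\widehat w^{\rm Ch})+\frac{C\kappa^2}{\epsilon^2}\,\frac{\sigma^2\log J\,\log L}{T_0}$.

Appendix B gives the proof. The benchmark in part 1 is SCM on the full, unperturbed outcome. Averaging $\widehat w$ over $W_1,W_2,W_3$ gives nonrandomized simplex weights, which satisfy both parts by Jensen's inequality.

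**Remark 2 (The role of $V$).** The statistic $U$ evaluates SCM on noisier data, which can distort its loss by $t$ times its risk. That risk is unknown, and on a general convex set it can consist mostly of bias (Kur et al., 2023). Lemma 2 shows that on our polytope it is at most of order $1+\log J\cdot EV^2$. Hence $V$ gives an observable bound on the distortion when $t$ is of order $1/\log J$. ◊

We now apply the theorem to a search over all sets of covariates. Let $\mathcal X_1^k$ and $\mathcal X_0^k$ be the treated and donor data for covariate $k$. For nonempty $A\subseteq\{1,\dots,q\}$, let $\widehat w^A$ minimize $\sum_{k\in A}\|\mathcal X_1^k-\mathcal X_0^kw\|^2$ over $\mathcal W$, and let $g_A$ be its fit. Put $p_A=\log\big(q\binom{q}{|A|}\big)$. Take as challenger the $\widehat w^A$ that minimizes $\|y_1-g_A\|_Q^2+32\kappa p_A/\epsilon$.

**Corollary 1 (Oracle Inequality over Covariate Sets).** *Under the conditions of Theorem 2, this choice gives $R(\widehat w)<R(\widehat w^{\rm SC})$ and*

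$$R(\widehat w)\le\min_A\Big\{(1+3\epsilon)R(\widehat w^A)+\frac{C\kappa^2}{\epsilon^2}\,\frac{\sigma^2(p_A+\log J\log L)}{T_0}\Big\}.$$

*Suppose further that $B=\mathcal Y_0$, $\epsilon=1$, and the covariates in some set $A$ are valid. Suppose that, given the donor data, their stacked errors have mean zero and covariance at most $\sigma^2I$. If $\sum_{k\in A}\|\mathcal X_0^ku\|^2\ge\phi|A|\,\|\mathcal Y_0u\|^2$ for some $\phi>0$ and all $u$ with $\mathbf 1^\top u=0$, then the risk averaged over the covariate errors is at most*

$$\frac{C\sigma^2}{T_0}\Big(\frac{J}{\phi|A|}+p_A+\log J\log L\Big).$$

Appendix C gives the proof. For comparison, outcome-only SCM has risk close to $(J-2)\sigma^2/T_0$ when $\mathcal Y_0$ has full column rank and the nonnegativity constraints rarely bind. The corollary needs no irrepresentable condition, no separation and no valid majority.

### 2.4 Tuning Parameters

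We set

$$\gamma=c_0\epsilon,\qquad t=\frac{c_1\gamma}{\kappa\log J},\qquad \tau=\frac{C_1\kappa\log L}{\gamma t}, \tag{5}$$

where $c_0,c_1\le1$ are small absolute constants and $C_1\ge1$ is a large one. They are fixed in Appendix B.

Park and Yoon use a square-root loss so that tuning does not depend on $\sigma$. Our procedure also has a version that does not use $\sigma$, provided the pre-treatment period is long enough. Let $\mathcal V=\{\mathcal Y_0u:\mathbf 1^\top u=0\}$ and $p=\dim\mathcal V$. In an orthonormal basis, the component of $\mathcal Y_1-\mathcal Y_0\bar w$ orthogonal to $\mathcal V$ consists of $T_0-p$ independent $N(0,\sigma^2)$ coordinates.

Use $3p$ of these coordinates as $\sigma W_1,\sigma W_2,\sigma W_3\in\mathcal V$, and let $\widehat\sigma^2$ be the mean square of the others. Run both stages inside $\mathcal V$ in the original units, replacing the constant $\sigma^2\tau$ in the threshold by $2\widehat\sigma^2\tau$.

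**Corollary 2 (Unknown Variance).** *Suppose that Assumptions 1–3 hold and $T_0\ge\max\{5J,\,2640\log L\}$. Suppose the challenger uses the treated outcome only through $\sigma y_1\in\mathcal V$ and $\widehat\sigma$. Then the modified estimator satisfies both parts of Theorem 2, simultaneously for all $\sigma\in[d/L,\,d/2]$.*

The proof is in Appendix C.

## 3 Lower bounds

Call an estimator *harmless* if its risk is at most $R(\widehat w^{\rm SC})$ at every $w^*\in\mathcal W$. It may be randomized and may use the full outcome.

**Theorem 3 (The Price of Doing No Harm).** *There are an absolute constant $c>0$ and two sequences of designs with the following property. Each design satisfies Assumptions 1–3 with $B=\mathcal Y_0$ and known $\sigma$. For each there is a challenger such that every harmless estimator $\widehat w$ satisfies, at some $w^*$ and for all $t\in[0,1]$,*

$$R(\widehat w)\ge2R(\widehat w^{\rm Ch})+c\,P\,\sigma^2/T_0 .$$

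1. *In the first sequence, $J\to\infty$, $\log L=O(\log\log J)$ and $P=\max\{\log J,T_0\}^{c}$. The challenger is a fixed weight vector.*
2. *In the second, $L\to\infty$, $\log J=O(\log\log L)$ and $P=\log L$.*

Appendix D gives the proof. Thus part 2 of Theorem 2 fails if either logarithm is deleted. The factor $\log L$ cannot be replaced by a smaller power of $\log L$. The best power of $\log J$ lies in $[c,1]$, and we do not determine it.

**Remark 3 (Contrast with the unconstrained case).** A fixed challenger describes covariates that point exactly to one weight vector, which may or may not be correct. Without constraints and in dimension at least three, James–Stein shrinkage toward that vector is harmless and has risk $2\sigma^2/T_0$ when the vector is correct. Part 1 shows that a convex constraint can raise the factor $2$ to a power of $T_0$. ◊

## 4 Conclusion

In the Gaussian regression model for synthetic controls, covariates of unknown validity can be used without any increase in risk. Any selection rule can be made harmless in finite samples, and it keeps its accuracy up to a factor $1+\epsilon$ and an additive term logarithmic in $J$ and $L$. Both logarithms are needed in the sense of Theorem 3.

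The results have three limitations. They require a correctly specified outcome equation with Gaussian errors independent of the covariates. They concern losses comparable to the prediction error, which generally excludes the effect in a single period. Finally, the constants are conservative, and we have not studied how to calibrate them in applications.

# Appendix

Fix $\theta\in K$ and write

$$\Delta(z)=\Pi(\theta+z)-\theta,\quad \Delta=\Delta(Z),\quad r^2=E\|\Delta\|^2,\quad b=E\Delta,\quad D=E\langle Z,\Delta\rangle .$$

The map $\Pi$ is monotone and 1-Lipschitz. For every $z\in K$,

$$\langle e(x),\Pi(x)-z\rangle\ge0,\qquad \|e(x)\|\le\|x-z\|. \tag{6}$$

Taking $x=y$ and $z=\theta$ gives $r^2\le D$. Moreover, $\Pi(\Pi(x)+\lambda e(x))=\Pi(x)$ for $\lambda\ge0$. Applying this at $x=\theta+z$ and using the Lipschitz property gives

$$\|\Delta(\lambda z)-\Delta(z)\|\le(\lambda-1)\|\Delta(z)\|\qquad(\lambda\ge1). \tag{7}$$

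We also use Gaussian concentration. A $\lambda$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\lambda^2$ and satisfies $\Pr(F-EF>x)\le e^{-x^2/(2\lambda^2)}$.

## A Proof of Theorem 1

**Lemma 1.** *For $\rho\in[0,1)$ let $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,W_1$. Then*

$$\chi(\rho):=E\big\langle e(\theta+Z_\rho),\,\Pi(\theta+Z_\rho)-\Pi(\theta+Z)\big\rangle\ge(1-\rho)^2\|b\|^2 .$$

*Proof.* Let $a_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\Delta(\cdot)$. Then $a_0=\|b\|^2$, $\sum_k a_k=r^2$, and $E\langle\Delta(Z_\rho),\Delta(Z)\rangle=\sum_k\rho^ka_k$. Also $E\langle Z_\rho,\Delta(Z)\rangle=\rho D$. Since $e(\theta+z)=z-\Delta(z)$,

$$\chi(\rho)=(1-\rho)G(\rho),\qquad G(\rho)=D-\sum_{k\ge1}(1+\rho+\dots+\rho^{k-1})a_k .$$

The function $G$ is concave on $[0,1)$, and it is nonnegative there by (6). Hence $G(\rho)\ge(1-\rho)G(0)$. Finally, $G(0)=D-r^2+\|b\|^2\ge\|b\|^2$. □

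*Proof of Theorem 1.* **Step 1: reduction.** Put $\eta=L^{-15}$ and $u=\widehat\theta^{\rm R}-\Pi(y)$. The optimality condition for (3) is

$$\langle Qu+\eta H,\,z-\widehat\theta^{\rm R}\rangle\ge0\qquad(z\in K).$$

Taking $z=\Pi(y)$ gives $\|u\|_Q\le\eta\|H\|$. Taking $z=\theta$ gives

$$\begin{aligned}\|\widehat\theta^{\rm R}-\theta\|_Q^2&=\|\Delta\|_Q^2+2\langle Qu,\Delta+u\rangle-\|u\|_Q^2\\ &\le\|\Delta\|_Q^2-2\eta\langle H,\Delta+u\rangle-\|u\|^2\\ &\le\|\Delta\|_Q^2-2\eta\langle H,\Delta\rangle+\eta^2\|H\|^2 .\end{aligned} \tag{8}$$

We have $y'=\rho\theta+Z_\rho$ and $\rho\theta\in K$. By (6), $\|H\|\le1+2\|Z\|+\|Z_\rho\|$, so $E\|H\|^2\le16L$. It remains to bound $E\langle H,\Delta\rangle$ from below.

**Step 2: the shrinkage term.** Since the diameter is at least 2, the convex set $K-\theta$ contains $0$ and a unit vector $v$. The vector $\Delta$ maximizes $\langle Z,x\rangle-\|x\|^2/2$ over this set. Therefore $D\ge E(\langle Z,v\rangle-1/2)_+\ge1/6$. Since $D\le\sqrt n\,r$, we obtain $r^2\ge1/(36L)$, and so

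$$E\langle\Pi(y),\Delta\rangle=r^2+\langle\theta,b\rangle\ge\frac1{36L}-L\|b\|. \tag{9}$$

**Step 3: the residual terms.** Write $y'=\theta+\rho Z+\sqrt{1-\rho^2}\,(W_1+\mu)$, where $\mu=-(1-\rho)\theta/\sqrt{1-\rho^2}$. Then $\|\mu\|\le\sqrt{1-\rho}\,\|\theta\|\le1/L$. Put $x=\theta+Z_\rho$ and

$$M=\langle e(x),\Pi(x)-\Pi(y)\rangle,\quad N=\langle e(x),\Pi(x)-\theta\rangle,\quad \Lambda=e^{\langle\mu,W_1\rangle-\|\mu\|^2/2}.$$

By (6), $M$ and $N$ lie in $[0,L\|Z_\rho\|]$. A Gaussian change of measure in $W_1$ gives

$$-E\langle e(y'),\Delta\rangle=E[(M-N)\Lambda]\ge\tfrac12EM-2EN-E\big[(M+N\Lambda)\mathbf 1\{\Lambda\notin[\tfrac12,2]\}\big].$$

The event in the last term has probability at most $2e^{-cL^2}$, and $E\Lambda^4\le C$. By Hölder's inequality, that term is at most $CL^{3/2}e^{-cL^2}\le L^{-14}$ for $L\ge L_0$. Since $x$ and $y$ have the same law, $EN=E\langle e(y),\Delta\rangle$. Lemma 1 now yields

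$$E\langle2e(y)-e(y'),\Delta\rangle\ge\tfrac12L^{-8}\|b\|^2-L^{-14}. \tag{10}$$

**Step 4: conclusion.** Combining (9) and (10), and minimizing over $\|b\|$,

$$E\langle H,\Delta\rangle\ge\frac{L^{-13}}{36}-L^{-11}\|b\|+\frac{L^{-8}}2\|b\|^2-L^{-14}\ge\frac{L^{-13}}{36}-\frac32L^{-14}.$$

By (8), the risk falls by at least $L^{-28}/18-19L^{-29}$. This is at least $L^{-29}$ when $L\ge360$. □

## B Proof of Theorem 2

Assumption 3 implies $J\ge3$, so $\log J\ge1$ and $t\le1/\kappa$. Let $v^2=EV^2$.

**Lemma 2.** *If $K$ is a polytope with at most $J$ vertices, then $r^2\le1+Cv^2\log J$ and $v\le3r$.*

*Proof.* The second claim follows from (7), because $Z+W_3$ has the law of $\sqrt2Z$.

Let $\widehat F$ be the face of $K$ that contains $\Pi(y)$ in its relative interior. The points that project to the relative interior of a given face form a convex set. On that set, $\Pi$ is the orthogonal projection onto the affine hull of the face. Hence $\operatorname{div}\Pi(y)=\dim\widehat F$ almost surely, and Stein's identity gives $D=E\dim\widehat F$, as in Meyer and Woodroofe (2000).

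For a face $F$, let $T_F$ be the tangent cone of $K$ at its relative interior points. Define the 1-Lipschitz function

$$h_F(z)=\sup\{\langle z,u\rangle:u\in T_F,\ \|u\|\le1\}.$$

Since $Z=e(y)+\Delta$, (6) gives $h_{\widehat F}(Z)\le\|\Delta\|$. For fixed $F$, the difference $h_F(W_3)-h_F(Z)$ has mean zero and is $\sqrt2$-Lipschitz in $(Z,W_3)$. A face of dimension $k$ is determined by $k+1$ of its vertices, so there are at most $J^{k+1}$ such faces. By a union bound,

$$\zeta=\max_F\Big(h_F(W_3)-h_F(Z)-2\sqrt{(\dim F+1)\log(2J)}\Big)_+$$

satisfies $\Pr(\zeta>x)\le e^{-x^2/4}$. Thus $E\zeta^2\le4$, and

$$\big(Eh_{\widehat F}(W_3)^2\big)^{1/2}\le r+2\sqrt{(D+1)\log(2J)}+2\le C\sqrt{(D+1)\log J}.$$

The vector $\Pi(y+W_3)-\Pi(y)$ lies in $T_{\widehat F}$. By the Cauchy–Schwarz inequality,

$$E\langle W_3,\Pi(y+W_3)-\Pi(y)\rangle\le Cv\sqrt{(D+1)\log J}.$$

Since $Z$ and $W_3$ are independent and identically distributed, the left side equals

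$$\tfrac12E\langle Z+W_3,\Delta(Z+W_3)\rangle=2^{-1/2}E\langle Z,\Delta(\sqrt2Z)\rangle\ge D/\sqrt2,$$

where the inequality is the monotonicity of $\Pi$. If $D\ge1$, it follows that $D\le Cv^2\log J$. In either case, $r^2\le D\le1+Cv^2\log J$. □

*Proof of Theorem 2.* Put $\ell=\log L$, $m=E\|\Delta\|_Q$, and

$$a_0=\|\widehat\theta^{\rm R}-\theta\|_Q,\qquad a=\|\tilde\theta-\theta\|_Q,\qquad a_g=\|g-\theta\|_Q .$$

The constants $C$ in Steps 1 and 2 do not depend on $c_0,c_1,C_1$.

**Step 1: a likely event.** Expanding the squares gives

$$U=a^2-a_g^2+2\langle y_2-\theta,\,Q(g-\tilde\theta)\rangle .$$

Given $y_1$, the last term is centered Gaussian with variance at most $8\kappa\|\tilde\theta-g\|_Q^2/t$.

The variables $a$, $\|\Delta\|_Q$ and $V$ are Lipschitz functions of the Gaussian vectors, with constants $\sqrt{2\kappa}$, $\sqrt\kappa$ and $3$. In particular, $|v-EV|\le3$. By Step 1 of Appendix A,

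$$\big|a_0-\|\Delta\|_Q\big|\le L^{-15}(1+2\|Z\|+\|Z_\rho\|).$$

Gaussian concentration therefore gives an event $\mathcal E$, of probability at least $1-L^{-33}$, on which

$$|a-Ea|+|a_0-m|\le C\sqrt{\kappa\ell},\qquad |V-v|\le C\sqrt\ell,$$

$$|U-(a^2-a_g^2)|\le C\|\tilde\theta-g\|_Q\sqrt{\kappa\ell/t}\le\gamma\|\tilde\theta-g\|_Q^2+\frac{C\kappa\ell}{\gamma t}. \tag{11}$$

**Step 2: accuracy of the test.** By (7), $|Ea-m|\le\sqrt\kappa\,tr$. Also $m\le\sqrt\kappa\,r$. Hence, on $\mathcal E$,

$$|a-a_0|\le C\sqrt\kappa\,(tr+\sqrt\ell),\qquad a+a_0\le C\sqrt\kappa\,(r+\sqrt\ell). \tag{12}$$

Multiplying these bounds and using Lemma 2,

$$|a^2-a_0^2|\le C\kappa\Big(tr^2+\frac\ell t\Big)\le C\kappa t\log J\,(V^2+\ell)+\frac{C\kappa\ell}t .$$

By (5), $\kappa t\log J=c_1\gamma$. Fix $c_1$ so that the coefficient of $V^2$ is at most $\gamma$. Then fix $C_1$ large enough that, together with (11),

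$$|U-(a_0^2-a_g^2)|\le\Theta\qquad\text{on }\mathcal E. \tag{13}$$

**Step 3: no harm.** On $\mathcal E$, (13) shows that $U>\Theta$ implies $a_g<a_0$. Thus $\|\widehat\theta-\theta\|_Q^2\le a_0^2$ on $\mathcal E$. The loss is always at most $\kappa L^2\le L^3$. By Theorem 1,

$$E\|\widehat\theta-\theta\|_Q^2\le Ea_0^2+L^{-30}\le E\|\Delta\|_Q^2-L^{-29}+L^{-30}.$$

This proves part 1.

**Step 4: the oracle inequality.** We have $r\le E\|\Delta\|+1\le m+1$, so $r\le a_0+C\sqrt{\kappa\ell}$ on $\mathcal E$. By (12), the bound $\sqrt\kappa\,t\le1$ and the bound $v\le3r$, both $a$ and $V$ are at most $C(a_0+\sqrt{\kappa\ell})$ on $\mathcal E$. Hence

$$\Theta\le C_2\gamma(a_0^2+a_g^2)+C\tau,$$

where $C_2\ge1$ is absolute and does not depend on $c_0$. Fix $c_0=1/(8C_2)$. If $U\le\Theta$, then (13) gives $a_0^2-a_g^2\le2\Theta$, and so

$$(1-\epsilon/4)\,a_0^2\le(1+\epsilon/4)\,a_g^2+C\tau .$$

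If $U>\Theta$, the loss is $a_g^2$. In both cases,

$$\|\widehat\theta-\theta\|_Q^2\le(1+\epsilon)a_g^2+C\tau\qquad\text{on }\mathcal E. \tag{14}$$

Take expectations, add $L^{-30}$ for the complement of $\mathcal E$, and substitute (5). □

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The bound for the challenger is a standard penalized selection argument (Birgé and Massart, 2001). Put $\lambda=32\kappa/\epsilon$, fix $A$, and let $\widehat A$ be the selected set. Then

$$\|g_{\widehat A}-\theta\|_Q^2+\lambda p_{\widehat A}\le\|g_A-\theta\|_Q^2+\lambda p_A+2\langle y_1-\theta,Q(g_{\widehat A}-g_A)\rangle .$$

For each $A'$ there is a standard normal variable $\xi_{A'}$ such that

$$2\langle y_1-\theta,Q(g_{A'}-g_A)\rangle\le\frac\epsilon8\|g_{A'}-g_A\|_Q^2+\frac\lambda2(\xi_{A'})_+^2 .$$

Since $\sum_{A'}e^{-p_{A'}}=1$, a union bound gives $E\max_{A'}\big((\xi_{A'})_+^2-2p_{A'}\big)_+\le2$. Therefore

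$$(1-\epsilon/4)E\|g_{\widehat A}-\theta\|_Q^2\le(1+\epsilon/4)\|g_A-\theta\|_Q^2+\lambda(p_A+1).$$

Theorem 2 and the inequality $(1+\epsilon)^2\le1+3\epsilon$ give the first two claims.

For the last claim, stack the equations of the covariates in $A$. Projection onto a convex set is a contraction. Hence the stacked prediction error of $\widehat w^A$ is at most the norm of the projection of the errors onto the column space of the design. That space has dimension less than $J$, so the expected squared norm is at most $J\sigma^2$. The condition on $\phi$ then bounds the average of $R(\widehat w^A)$ by $J\sigma^2/(\phi|A|T_0)$. □

*Proof of Corollary 2.* Projection onto $K$ depends only on the component in $\mathcal V$. Apart from $\tau$, the formulas (3) and (4) are equivariant under a common rescaling of $K$, $y$, $g$ and $W_1,W_2,W_3$. The modified estimator is therefore (4) in dimension $n=p$, with $\tau$ replaced by $\tau'=2\tau\widehat\sigma^2/\sigma^2$. The variable $\widehat\sigma$ is independent of $(y,W_1,W_2,W_3)$, so we may condition on it.

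Steps 1–4 of Appendix B apply to any $\tau'\ge\tau$, with $\tau'$ in place of $\tau$ in (14). The estimator $\widehat\sigma^2$ has $k=T_0-4p\ge T_0/5$ degrees of freedom. Hence

$$\Pr(\tau'<\tau)=\Pr(\chi_k^2<k/2)\le e^{-k/16}\le L^{-33}.$$

The exceptional events now add at most $2L^{-30}<L^{-29}$ to the risk. Since $E\tau'=2\tau$, both conclusions follow. □

## D Proof of Theorem 3

Set $\sigma=1$. Any polytope $K\subset\mathbb R^{T_0}$ is the set of fits of a design, obtained by taking its generating points as the donors. It therefore suffices to construct $K$. The notation below is local to each part.

### Part 1

We first find a penalized estimator that gains at alternatives which are hard to distinguish from zero. We then realize it as least squares on a polytope. Finally, we show that any estimator with the same gain has large risk at zero.

Let $N$ be large. Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the Frobenius inner product, and let $Z$ be standard Gaussian in $\mathbb S$. Put

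$$\omega=\sqrt{N/2},\quad \nu=N^{-1/120},\quad \beta=1-\nu,\quad \lambda=2-\nu^2,\quad f(z)=(z-\lambda)_+ .$$

For $x\in\{\pm N^{-1/2}\}^N$, let $A_x=\beta\omega xx^\top$, $X=A_x+Z$ and $M=X/\omega$.

We use the following theorem of Bai (1993). The expected spectral distribution function of the Wigner matrix $Z/\omega$ differs uniformly by at most $CN^{-1/4}$ from that of the semicircle law on $[-2,2]$. We also use the standard bounds $E\|Z/\omega\|_{\rm op}^4\le C$ and $\Pr(\|Z/\omega\|_{\rm op}>3)\le Ce^{-cN}$.

**Step 1: two spectral estimates.** We claim that

$$E\operatorname{tr}f(M)^2\le CN\nu^7,\qquad E\,x^\top f(M)x\ge c\nu^3. \tag{15}$$

By eigenvalue interlacing, $\operatorname{tr}f(M)^2\le\|M\|_{\rm op}^2+\operatorname{tr}f(Z/\omega)^2$. The expected spectral distribution of $Z/\omega$ gives mass at most $C\nu^3$ to $[\lambda,2]$, where $f^2\le\nu^4$. It gives mass at most $CN^{-1/4}$ to $(2,\infty)$. By the Cauchy–Schwarz inequality, the integral of $f^2$ over this last set is at most $CN^{-1/8}\le C\nu^7$. This proves the first bound.

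For the second, let $\operatorname{Im}z=h\in(0,1]$ and $G(z)=x^\top(Z/\omega-z)^{-1}x$. Let $S(z)$ be the Stieltjes transform of the semicircle law. Rotation invariance and Bai's bound give $|EG-S|\le CN^{-1/4}/h$. Also, $G$ is $(\omega h^2)^{-1}$-Lipschitz in $Z$. Thus $E|G-S|\le CN^{-1/4}h^{-2}$.

The rank-one update formula gives $G_\beta:=x^\top(M-z)^{-1}x=G/(1+\beta G)$. Put $S_\beta=S/(1+\beta S)$. Since $\beta|S|<1$, Stieltjes inversion shows that $S_\beta$ is the transform of the law $\mu_\beta$ with density

$$\frac{\sqrt{4-s^2}}{2\pi\{(1-\beta)^2+\beta(2-s)\}},\qquad s\in[-2,2].$$

Both transforms are bounded by $1/h$, so

$$E|G_\beta-S_\beta|=E\big|(G-S)(1-\beta G_\beta)(1-\beta S_\beta)\big|\le CN^{-1/4}h^{-4}.$$

Let $f_0(s)=\min\{f(s),(3-s)_+\}$. This function is 1-Lipschitz, bounded by 1 and supported in $[1,3]$. Convolving it with the Poisson kernel of width $h$ changes it uniformly by at most $C\sqrt h$. The integral of this convolution against a law equals $\pi^{-1}\int f_0(s)\operatorname{Im}T(s+ih)\,ds$, where $T$ is the Stieltjes transform of the law. With $h=N^{-1/18}$, we obtain

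$$E\,x^\top f(M)x\ge E\,x^\top f_0(M)x\ge\int f_0\,d\mu_\beta-CN^{-1/36}.$$

Moreover,

$$\int f_0\,d\mu_\beta\ge\frac1{4\pi\nu^2}\int_0^{\nu^2}(\nu^2-s)\sqrt s\,ds\ge c\nu^3=cN^{-1/40}.$$

This proves (15) for large $N$.

Now put $\alpha=c_2/(N\nu^4)$ and $u=\alpha\omega f(M)$. If $c_2$ is a small absolute constant, then (15) gives

$$E\|u-A_x\|^2=\|A_x\|^2-2\alpha\beta\omega^2E\,x^\top f(M)x+\alpha^2\omega^2E\operatorname{tr}f(M)^2\le\|A_x\|^2-\frac{c_3}\nu \tag{16}$$

for an absolute constant $c_3>0$.

**Step 2: the polytope.** The matrix $u$ minimizes $\frac12\|X-A\|^2+\mathrm{pen}(A)$ over $A\succeq0$, where

$$\mathrm{pen}(A)=\lambda\omega\operatorname{tr}A+\frac{1-\alpha}{2\alpha}\|A\|^2 .$$

Let $m=N^{30}$ and

$$K_0=\big\{(A,v)\in\mathbb S\times\mathbb R^m:\ A\succeq0,\ \mathrm{pen}(A)+\sqrt m\,\|v\|\le N^3\big\}.$$

This set is compact and convex, and its points satisfy $\|A\|\le N^3$ and $\|v\|\le N^{-12}$. It contains $0$ and every $(A_x,0)$, because $\mathrm{pen}(A_x)\le CN^2$. Let $K$ be the convex hull of these points together with a smallest $N^{-30}$-net of $K_0$. By the volume bound for nets, $T_0$, $d$ and $\log J$ are all at most $L=N^{31}$. Also $d\ge2$ and $J\ge2^{N-1}$.

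At the parameter $(A_x,0)$, the data are $(X,Z')$ with $Z'\sim N(0,I_m)$. The least squares fit $(\widehat A,\widehat v)$ minimizes over $K$ the function

$$\Psi(A,v)=\tfrac12\|X-A\|^2-\langle Z',v\rangle+\tfrac12\|v\|^2 .$$

Put $\zeta=\|Z'\|/\sqrt m$. With probability at least $1-Ce^{-cN}$, we have $\|Z\|_{\rm op}\le3\omega$ and $|\zeta-1|\le N^{-14}$. On this event $\mathrm{pen}(u)\le CN^2$, $\|u-A_x\|\le CN$, and $\Psi$ is $CN^{15}$-Lipschitz on $K_0$.

The point $(u,v_u)$, with $v_u=(N^3-\mathrm{pen}(u))Z'/(\sqrt m\,\|Z'\|)$, then belongs to $K_0$. Comparing the fit with the net point nearest to it gives

$$\Psi(\widehat A,\widehat v)\le\tfrac12\|X-u\|^2-\zeta\big(N^3-\mathrm{pen}(u)\big)+CN^{-15}.$$

The constraint defining $K_0$ gives

$$\Psi(\widehat A,\widehat v)\ge\tfrac12\|X-\widehat A\|^2-\zeta\big(N^3-\mathrm{pen}(\widehat A)\big).$$

Replacing $\zeta$ by 1 changes each bound by at most $N^{-11}$. Strong convexity of the penalized criterion therefore yields $\|\widehat A-u\|^2\le CN^{-11}$. Off the event, the loss is at most $CN^6$. By (16), for large $N$ the expected squared error of least squares at $(A_x,0)$ is at most

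$$\|A_x\|^2-c_3/\nu+1. \tag{17}$$

**Step 3: the risk at zero.** We combine a constrained risk argument in the style of Brown and Low (1996) with the second-moment calculation for spiked matrices (Perry et al., 2018).

Let $\tilde A$ be the $\mathbb S$-component of a harmless estimator. Let $E_x$ and $E_0$ denote expectation at $(A_x,0)$ and at $0$. Expanding the square and using (17) gives $2E_x\langle\tilde A,A_x\rangle\ge c_3/\nu-1$. Averaging over $x$,

$$E_0\langle\tilde A,\Gamma\rangle\ge\frac c\nu,\qquad \Gamma=2^{-N}\sum_xA_x\exp\big(\langle A_x,X\rangle-\|A_x\|^2/2\big),$$

where $X$ is the observed matrix.

For independent uniform $x$ and $x'$, we have $\langle A_x,A_{x'}\rangle=\beta^2\xi^2/2$, where $\xi=\sqrt N\,x^\top x'$ is a normalized sum of independent signs. The even moments of $\xi$ are at most those of a standard normal variable. Hence

$$E_0\|\Gamma\|^2=E\Big[\frac{\beta^2\xi^2}2e^{\beta^2\xi^2/2}\Big]\le\frac12(1-\beta^2)^{-3/2}\le\nu^{-3/2}.$$

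By the Cauchy–Schwarz inequality, $E_0\|\tilde A\|^2\ge c\nu^{-1/2}=cN^{1/240}$. The challenger with constant fit $0$ has zero risk at this parameter. Since $\max\{\log J,T_0\}\le N^{31}$, part 1 follows.

### Part 2

Let $T_0=p$ be large, and let $h=e^{C_3p}$ for an absolute constant $C_3$ chosen below. Let

$$K=\Big\{z\in\mathbb R^p:\ z_i\ge-h\text{ for all }i,\ \sum_i(z_i+h)\le2ph\Big\}.$$

This simplex contains $[-h,h]^p$. Here $J=p+2$, and we may take $L=3ph$, so $\log L$ is of order $p$.

Let $\mathcal G=a\mathbb Z^p\cap[-h/4,h/4]^p$, and let the challenger round $y_1$ to the nearest point of $\mathcal G$. At a parameter in $\mathcal G$, a coordinate with noise $\xi$ contributes at most $4\xi^2\mathbf 1\{|\xi|\ge a/2\}$ to the loss. Since $\xi$ has variance at most 2, a large absolute constant $a\ge1$ makes the expected loss at most $p/256$. It therefore suffices to show that every harmless estimator $\widehat\theta$ has expected loss above $p/64$ at some point of $\mathcal G$. By Jensen's inequality, we may take $\widehat\theta$ to be nonrandomized.

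As in Bickel (1981), give $\theta$ the prior density $\prod_ih^{-1}\cos^2(\pi\theta_i/2h)$ on $[-h,h]^p$. The trace of its Fisher information is $\pi^2p/h^2$. Let $\psi$ be the marginal density of $y$. The posterior mean is $\bar\theta=y+\nabla\log\psi(y)$. Convolution does not increase Fisher information, so $E\|\bar\theta-y\|^2\le\pi^2p/h^2$.

A harmless estimator satisfies $E\|\widehat\theta-\theta\|^2\le p=E\|y-\theta\|^2$. Subtracting the Bayes risk from both sides gives $E\|\widehat\theta-\bar\theta\|^2\le E\|y-\bar\theta\|^2$. Hence

$$\int\|\widehat\theta(y)-y\|^2\psi(y)\,dy\le\frac{4\pi^2p}{h^2}. \tag{18}$$

Suppose the expected loss is at most $p/64$ at every $z\in\mathcal G$. By Markov's inequality and the concentration of $\|Z\|$, the set

$$\mathcal E_z=\big\{y:\ \|y-z\|\le2\sqrt p,\ \|\widehat\theta(y)-y\|\ge\sqrt p/4\big\}$$

has probability at least $1/2$ under $N(z,I_p)$. Its Lebesgue measure is therefore at least $1/2$.

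There are at least $(h/4a)^p$ such sets. Each point belongs to at most $C^p$ of them, because the unit cubes centered at the corresponding lattice points have disjoint interiors and lie in a ball of radius $3\sqrt p$. All the sets lie in $[-h/2,h/2]^p$, where $\psi\ge(8h)^{-p}$. The left side of (18) is thus at least

$$\frac p{16}\,(8h)^{-p}\Big(\frac h{4a}\Big)^p\frac{C^{-p}}2\ge p\Big(\frac ca\Big)^p .$$

This contradicts (18) when $C_3$ is large enough, which proves part 2. □
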